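# Beyond Literal Matching: Provable Emergence of Abstract Induction Heads with an MLP and Layer Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Induction heads are the standard mechanistic account of in-context learning (ICL). Much of their explanatory power rests on the hypothesis that they match contexts by meaning, yet the known training guarantees produce heads that compare tokens literally. We study mixtures of Markov chains in which the next token depends on the previous $M$ tokens through an arbitrary unknown function with $K$ values, called the state. The model is a transformer with multi-head softmax attention, an ordinary multi-layer perceptron (MLP) and layer normalization. For long contexts and wide networks, we prove that gradient flow on a regularized empirical cross-entropy loss, run on all parameters at once from i.i.d. random initialization, converges to an ***abstract induction head***. Without state labels, the MLP and the normalization collapse the $d^M$ windows over a vocabulary of size $d$ onto a regular simplex with one vertex per state. The last attention layer then copies from the positions that share the current state. At context length $L$ the excess risk is $(1+o(1))K(d-1)/(2L)$. For smooth priors this matches the Bayes risk, including the constant, whereas literal matching can lose a factor exponential in $M$. The core of the proof is that every second-order stationary point in feature space has this form.

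## 1 Introduction

An induction head finds earlier occurrences of the current context and copies what followed them (Elhage et al., 2021). Olsson et al. (2022) argued that this circuit explains much of ICL because the match can be fuzzy: two contexts can count as the same without sharing a token. Heads that operate on concepts have since been observed in language models (Feucht et al., 2025).

Training theory has addressed the literal version. Nichani et al. (2024) show that gradient descent learns to match one parent token. Chen, Sheen, Wang and Yang (2024), whose work is our starting point, treat several parents. Their feed-forward layer is a polynomial kernel designed to compare tokens at a subset of positions. They train one block at a time on the population loss, with each head initially tilted toward its own position. They leave open whether the mechanism arises with an ordinary MLP and layer normalization, and what happens in deeper models. An MLP can express every notion of similarity between windows, so the issue becomes which one training chooses.

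We study **what a trained induction head treats as the same context when its features are computed by an MLP**. We ask three questions. (i) *Does joint training from random initialization converge?* (ii) *Which features does it learn?* (iii) *How good is the resulting in-context learner?*

**Main Results.** For Question (i), we prove convergence of gradient flow on a finite training set, with all blocks moving together. The result holds under mean-field learning rates for tanh units (Theorem 3.5). It also holds for every analytic non-polynomial activation if the lower layers have a small learning rate (Theorem 3.6). Both theorems allow any number of earlier blocks.

For Question (ii), the limit identifies two windows when they have the same next-token law in every task, and otherwise separates them as far as the sphere allows (Theorem 3.4). The learned feature is thus the minimal sufficient statistic of the window, whatever function that is.

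For Question (iii), the excess risk is $K(d-1)/(2L)+O(L^{-5/4})$. Under a smooth prior, no predictor improves the leading term, even if it knows the state function and the prior (Proposition 3.7).

To our knowledge, this is the first training guarantee for an induction head that matches on an arbitrary learned feature. It answers the question of Chen et al. (2024) about MLPs and layer normalization in their two-attention-layer design. As in their model, the last attention layer uses the same features for queries and keys, and uses tokens as values. Our results concern the limit of training and give no bound on training time.

### 1.1 Related Works

**In-Context Learning.** Markov data are a common test bed for ICL (Bietti et al., 2023; Edelman et al., 2024; Rajaraman et al., 2024). Feder and Urbanke (2026) find experimentally that transformers pool observations across related contexts and approach the Bayes predictor. Our theorems prove a statement of this kind. Kim and Suzuki (2024) analyze a mean-field MLP followed by linear attention for in-context regression. Their strategy of combining a benign landscape with saddle avoidance is the closest to ours.

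**Induction Head.** Wang et al. (2024) show that feed-forward layers can represent induction heads with general similarity functions. Ekbote et al. (2025) represent $k$-gram heads with two layers and analyze training for first-order chains. Varre et al. (2025) show that lower-order $n$-gram estimators are nearly stationary. D'Angelo et al. (2026) construct heads that interpolate between partial token matches, and Musat et al. (2026) find an invariant manifold of the dynamics. These works do not determine which similarity an MLP learns.

**Neural Collapse and Nonconvex Optimization.** The simplex we obtain is the geometry of neural collapse (Papyan et al., 2020). Benign landscapes for supervised classification with free features are due to Zhu et al. (2021) and, on the sphere, Yaras et al. (2022). Here the classes are never observed and may be unbalanced. Like those papers, we find negative curvature in unused dimensions, an idea from the factorization method of Burer and Monteiro (2003). The dynamics use Łojasiewicz's length bound, saddle avoidance as in Lee et al. (2019), and a tangent-kernel bootstrap as in Chatterjee (2022). Keeping the kernel positive through a fraction of the neurons appears in Chen, Vanden-Eijnden and Bruna (2022).

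**Roadmap.** §2 describes the data and the model. §3 states the results, §4 outlines the argument, and §5 lists what remains open. Complete proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\sigma$ for the softmax, and $\|\cdot\|$ for the Euclidean norm. Unless stated otherwise, $c,C>0$ and the constants in $O(\cdot)$ depend only on the data model and may change between lines. We set $\delta_L=L^{-3/2}\log L$.

## 2 Problem Setup: In-Context Learning with an Unknown State Map

### 2.1 In-Context Learning and Markov Chains with Shared States

The vocabulary $\mathcal X$ consists of the $d\ge2$ one-hot vectors in $\mathbb R^d$. Fix $M\ge2$, and let $\mathcal U=\mathcal X^M$ and $N=d^M$. The *window* at position $l$ is $u_l=(x_{l-1},\dots,x_{l-M})$. The entry of a window $u$ at lag $j$ is $u[j]$.

**Markov Chains with Shared States.** Let $f:\mathcal U\to[K]$ be an unknown surjection, with $K\ge2$. We call $f(u)$ the *state* of $u$ and write $u\sim v$ if $f(u)=f(v)$. A task is a tuple $\pi=(\pi_1,\dots,\pi_K)$ of distributions on $\mathcal X$, and we abbreviate $\pi_u=\pi_{f(u)}$.

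To generate a sequence, draw $\pi$ from a prior $\mathcal P$, draw $u_1$ independently from any fixed law, and sample $x_l\sim\pi_{u_l}$ for $l=1,\dots,L+1$. The prompt is $X=(x_{1-M},\dots,x_L)$.

The $n$-gram model of Chen et al. (2024) is the case where $f$ reads off some coordinates. Other choices give context trees, class-based $n$-grams with unknown synonyms, and the sum of the window modulo $d$.

**Cross-Entropy Loss.** An output distribution $y(X)$ is smoothed to $\hat y=(y+\varepsilon\mathbf 1)/(1+d\varepsilon)$ with $\varepsilon=L^{-2}$. For $n$ independent training sequences, the empirical loss and the excess risk are
$$
\hat{\mathcal L}=-\frac1n\sum_{s=1}^n\log \hat y(X^{(s)})\big(x^{(s)}_{L+1}\big),\qquad
\mathcal R=\mathbb E\,\mathrm{KL}\big(\pi_{u_{L+1}}\,\|\,\hat y(X)\big).
$$
The expectation is over a fresh task and prompt.

### 2.2 A Transformer Model with an MLP

**The First Attention Layer.** Head $h\in[H]$ has a relative positional embedding $w^{(h)}\in\mathbb R^M$ and outputs
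$$o^{(h)}(u)=\sum_{j=1}^M\sigma_j(w^{(h)})\,u[j].$$

**Optional Earlier Blocks.** The MLP may also read a vector $s_\vartheta(u)$ of fixed dimension and norm at most one, which is real analytic in a trainable Euclidean parameter $\vartheta$. An example is the normalized residual stream of any stack of softmax attention and GELU blocks that sees only the window, with a positive stabilizer in its layer normalizations. In the two-layer model, $s_\vartheta$ is absent.

**MLP with Layer Normalization.** Let $\Pi$ be the orthogonal projection of $\mathbb R^{d_e}$ onto $E=\mathbf 1^\perp$, where $d_e\ge2N$. With activation $\rho$ and $m$ hidden units, define
$$
\begin{aligned}
r(u)&=\big(1,\ H^{-1/2}o^{(1)}(u),\dots,H^{-1/2}o^{(H)}(u),\ s_\vartheta(u)\big),\\
t_i(u)&=\rho(\langle A_i,r(u)\rangle),\\
\phi(u)&=\Pi\Big(b+\frac1m\sum_{i=1}^m B_i\,t_i(u)\Big),\qquad z(u)=\frac{\phi(u)}{\|\phi(u)\|}.
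\end{aligned}\tag{2.1}
$$
Thus $z(u)$ is the layer normalization of the MLP output, with its scalar gain moved to the next layer.

**The Last Attention Layer.** With inverse temperature $a=e^\tau$, the output is
$$
y=\frac{\sum_{l=1}^L\exp\big(a\langle z(u_{L+1}),z(u_l)\rangle\big)\,x_l}{\sum_{l=1}^L\exp\big(a\langle z(u_{L+1}),z(u_l)\rangle\big)}.\tag{2.2}
$$
The parameters are $\Theta=(\vartheta,w,A,B,b,\tau)$. Define
$$G_{uv}=\langle z(u),z(v)\rangle,\qquad \Delta_{uv}=a(1-G_{uv}),\qquad W_{uv}=e^{-\Delta_{uv}}.$$
A query $u$ gives a key $v$ the weight $W_{uv}\in(0,1]$ relative to an exact match. The output depends on $\Theta$ only through $W$.

## 3 Theoretical Results

We define the mechanism in §3.1 and describe its implementation in §3.2. In §3.3 we show that training finds it.

### 3.1 Abstract Induction Head Mechanism

**Definition 3.1 (Abstract Induction Head).** The abstract induction head (AIH) outputs the average $y^\star$ of the tokens $x_l$ over all $l\in[L]$ with $u_l\sim u_{L+1}$. For $\mathcal S\subseteq[M]$, the *literal head on $\mathcal S$* averages over the $l$ for which $u_l$ and $u_{L+1}$ agree at every lag in $\mathcal S$. Both output the uniform distribution when there is no match.

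The generalized induction head of Chen et al. (2024) is a literal head, up to the convention for no match. The AIH can use a position whose window has no token in common with the current one.

### 3.2 How Does the Transformer Implement the AIH Mechanism?

Let $\beta=K/(K-1)$. Suppose $z$ sends the windows of each state to one vertex of a regular simplex of $K$ unit vectors. Its Gram matrix is then
$$
G^\star_{uv}=1\ \text{ if }u\sim v,\qquad G^\star_{uv}=1-\beta=-\frac1{K-1}\ \text{ if }u\not\sim v.
$$
Matching states receive weight $1$ and all others receive $e^{-a\beta}$. When a match exists, (2.2) therefore tends to $y^\star$ as $a\to\infty$.

Consistency alone does not force this solution. Any injective $z$ gives the literal head on $[M]$ as $a\to\infty$, and its risk also vanishes as $L\to\infty$. To find the AIH, training has to discard information.

### 3.3 Convergence Guarantee of Gradient Flow

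**Training Paradigm.** We minimize
$$
J=\hat{\mathcal L}+\frac\lambda2\tau^2+\frac1n\sum_{s=1}^n\log^2\big\|\phi(u^{(s)}_{L+1})\big\|,\qquad\lambda=L^{-5/4}.\tag{3.1}
$$
The second term is weight decay on the logarithmic temperature. The third keeps the normalizer away from $0$ and $\infty$, like the $z$-loss of Chowdhery et al. (2022), and does not involve the directions $z(u)$. Neither term uses $f$ or $K$.

All parameters follow the gradient flow
$$\dot\Theta=-\eta\,\nabla_\Theta J.\tag{3.2}$$
Here $\eta$ is diagonal, with mean-field rates in the sense of Chizat and Bach (2018): $m$ for $A$ and $B$, $H$ for $w$, and $1$ for the remaining parameters.

**Assumption 3.2 (Initialization).** The entries of $w,A,B,b,\tau$ are i.i.d. with mean zero, finite variance, and a density bounded below by $c_0(1+|x|)^{-q_0}$ for some $c_0,q_0>0$. The parameter $\vartheta$ is independent of them and has a density.

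A Student $t$ law with more than two degrees of freedom qualifies, at any scale.

**Assumption 3.3 (Markov Chain).**

1. There is $\gamma>0$ such that almost surely $\pi_k(x)\ge\gamma$ for all $k$ and $x$.
2. For each $k$, with positive probability $\pi_k$ is outside the convex hull of $\{\pi_{k'}:k'\ne k\}$.

The first condition is also used by Chen et al. (2024). The second asks for task diversity. It holds, for instance, when the $\pi_k$ are i.i.d. with a density, because each has the largest first coordinate with probability $1/K$. It implies that $u\sim v$ if and only if $\pi_u=\pi_v$ almost surely. The states are therefore a one-step version of the causal states of Crutchfield and Young (1989).

We also regard $J$ as a function of
$$\Psi(\Theta)=\big((\phi(u))_{u\in\mathcal U},\tau\big)\in\mathcal O:=(E\setminus\{0\})^N\times\mathbb R,$$
and $\nabla J$ without a subscript is its gradient on $\mathcal O$. A point of $\mathcal O$ is *second-order stationary* if $\nabla J=0$ and $\nabla^2J\succeq0$.

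**Theorem 3.4 (Landscape).** Under Assumption 3.3 there is $L_0$ such that the following holds for $L\ge L_0$ and $L^3\le n\le e^{\sqrt L}$. With probability at least $1-1/L$, every window occurs as a query in the training set, and every second-order stationary point of $J$ satisfies:

- **(P1) Collapse onto the states.** $\max_{u,v}|G_{uv}-G^\star_{uv}|\le C/\log L$, and $c\log L\le a\le C\log L$.
- **(P2) Abstract matching.** $W_{uv}\ge1-CL^{-1/8}$ if $u\sim v$, and $W_{uv}\le CL^{-5/8}$ if $u\not\sim v$.
- **(P3) Efficiency.** $\displaystyle\mathcal R=\frac{K(d-1)}{2L}+O(L^{-5/4})$.

In the next two theorems, fix $L$ and a training set for which this conclusion holds.

**Theorem 3.5 (Convergence of Gradient Flow).** Let $\rho=\tanh$, let Assumption 3.2 hold, and put $q=2q_0(M+1)$. For every $\alpha>0$ there is $H_0$ such that the following holds whenever $H\ge H_0$ and $m\ge H^{q+1}$. With probability at least $1-\alpha$ over the initialization, the flow (3.2) exists for all time and converges to a parameter satisfying (P1)–(P3).

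The threshold $H_0$ may depend on $L$ and the training set. Gaussian initialization, GELU units and explicit widths are covered if the lower layers learn slowly.

**Theorem 3.6 (General Activations).** Let $\rho$ be real analytic and not a polynomial. Let $H\ge1$ and $m\ge N$, and let $\Theta(0)$ have any density. Multiply the rates of $(\vartheta,w,A)$ by $\eta_0>0$. For every $\alpha>0$ and every sufficiently small $\eta_0$, with probability at least $1-\alpha$ the flow exists for all time and converges to a parameter satisfying (P1)–(P3).

**Interpretation of the Limit.** The first attention layer and the MLP compute the state. Layer normalization makes it costly to retain anything else, because variation within a state reduces the achievable separation between states. The last layer averages over the matching positions. Up to the error in (P1), the geometry is independent of the initialization, the depth and the state frequencies.

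### 3.4 Further Discussions on the AIH Mechanism

**On Statistical Optimality.** Call lag $j$ a *parent* if changing $u[j]$ alone can change $f(u)$.

**Proposition 3.7.** Let Assumption 3.3 hold and let $L$ be large.

1. If $\mathcal S$ misses a parent, the literal head on $\mathcal S$ has $\mathcal R\ge c$. Otherwise it has $\mathcal R=d^{|\mathcal S|}(d-1)/(2L)+O(\delta_L)$.
2. Suppose $\mathcal P$ has a $C^1$ density $p$ on the $K(d-1)$-dimensional space of tasks, with $\int\|\nabla p\|^2/p<\infty$. Then every predictor has $\mathcal R\ge K(d-1)/(2L)-C\delta_L$.

For such priors, the trained transformer is within $O(L^{-5/4})$ of the Bayes risk. If $f$ is the sum of the window modulo $d$, the best literal head has asymptotically $d^{M-1}$ times its risk.

**On Short Prompts.** Property (P2) concerns the weights, so it applies to any test prompt. If $n_\star\ge1$ of its $L'$ key positions have the current state, then
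$$\|y-y^\star\|_1\le C\big(L^{-1/8}+L^{-5/8}L'/n_\star\big).$$
Indeed, the left side is at most $2/n_\star$ times the $\ell_1$ distance between the unnormalized weight vectors. The bound applies even when no window of the prompt repeats.

## 4 Proof Sketch

### 4.1 Reduction to Bias and Variance

Up to small errors in values and gradients, the loss is a constant plus $F(W)+V(W)/L$. The bias $F$ has order $\omega^2$, where $\omega$ is the largest weight between different states. The variance $V$ is smallest when attention is uniform within each state. Normalization gives $W_{uu}=1\ge W_{uv}$. Hence $W$ lies in a compact cube, and the expansion is uniform in the temperature.

### 4.2 Analysis of the Stationary Points

Rotate the features toward a state-indexed simplex placed in unused dimensions. This moves $G$ straight toward $G^\star$. The curvature along this rotation is nonnegative, and the derivative in $\tau$ is zero. Together, these two facts force the separation between states to be within $O(1/a)$ of its maximum $\beta$. The individual forces between states can have either sign, but only their sum matters, and it is controlled by a $\chi^2$-divergence.

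Nearly maximal separation leaves bounded score differences within a state. Since $\lambda\ll1/L$, the variance term then drives these differences to zero.

### 4.3 Analysis of the Gradient Flow

While the tangent kernel is at least $\kappa I$, the Łojasiewicz inequality bounds the accumulated gradient by a constant times $1/\kappa$, independently of the width. At initialization, a few heads are saturated on each lag, and a polynomially small fraction of the neurons are saturated detectors of each window. These units give $\kappa\ge H^{-q}$, while their gradients are superpolynomially small. They therefore stay saturated forever, however far the other units move. The flow converges, and almost surely its limit is not a strict saddle.

## 5 Conclusion and Future Work

With an ordinary MLP and layer normalization, next-token training produces an induction head that matches on the minimal sufficient statistic of the context and is asymptotically as accurate as the Bayes predictor.

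Several questions remain. We have not made $L_0$ or $H_0$ explicit. The proof needs every window to appear in the pretraining contexts, so $L_0$ and the MLP width are at least exponential in $M$. A general $f$ is a table with $d^M$ entries, but structured state maps may need much less. It would also be valuable to bound the training time, to untie queries from keys, and to describe how the lower layers divide the computation of $f$.

## Organization of the Appendix

- §A proves Theorem 3.4.
- §B proves Theorems 3.5 and 3.6.
- §C proves Proposition 3.7.
- §D contains the Markov chain estimates and the proof of the loss expansion.

## A Analysis of the Landscape

### A.1 Bias and Variance

Let $\mathcal W$ be the set of matrices in $[0,1]^{N\times N}$ with unit diagonal. We treat the off-diagonal entries as independent variables and write $\partial_{uv}=\partial/\partial W_{uv}$. Sums of derivatives run over ordered pairs with $u\ne v$.

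Let $\mu=\mu^\pi$ be the stationary law of the window under $\pi$. It satisfies $\mu(u)\ge\gamma^M$. For $W\in\mathcal W$, define
$$
\omega=\max_{u\not\sim v}W_{uv},\qquad Z_u=\sum_vW_{uv}\mu(v)\in[\gamma^M,1],\qquad \bar y_u=\frac1{Z_u}\sum_vW_{uv}\mu(v)\pi_v,
$$
$$
F(W)=\mathbb E_\pi\sum_u\mu(u)\,\mathrm{KL}(\pi_u\|\bar y_u),\qquad
V(W)=\frac{d-1}2\,\mathbb E_\pi\sum_u\mu(u)\frac{\sum_{v\sim u}\mu(v)W_{uv}^2}{\big(\sum_{v\sim u}\mu(v)W_{uv}\big)^2}.
$$

**Lemma A.1 (Expansion).** Uniformly on $\mathcal W$,
$$\mathcal R=F+V/L+O(\omega/L+\delta_L).\tag{A.1}$$
For large $L$ and $L^3\le n\le e^{\sqrt L}$, the following event has probability at least $1-1/L$. Every window occurs as a training query, and uniformly on $\mathcal W$,
$$
\partial_{uv}\hat{\mathcal L}=
\begin{cases}
\partial_{uv}F+O(1/L),&u\not\sim v,\\
\partial_{uv}F+\partial_{uv}V/L+O(\omega/L+\delta_L),&u\sim v.
\end{cases}\tag{A.2}
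$$

The proof is in §D.2.

**Lemma A.2 (Bias).** On $\mathcal W$, we have $c\omega^2\le F\le C\omega^2$ and $|\partial_{uv}F|\le C\omega$. Moreover,
$$\partial_{uv}F\le0\ \text{ for }u\sim v,\qquad\sum_{u\not\sim v}W_{uv}\partial_{uv}F\ge\gamma^MF.$$

*Proof.* We have
$$\bar y_u-\pi_u=Z_u^{-1}\sum_{v\not\sim u}W_{uv}\mu(v)(\pi_v-\pi_u).$$
This is $O(\omega)$, and $\bar y_u\ge\gamma$ entrywise. Since $\mathrm{KL}\le\chi^2$, we get $F\le C\omega^2$.

For the lower bound, fix $u$ and consider
$$(c_v)_{v\not\sim u}\ \mapsto\ \mathbb E_\pi\Big\|\sum_{v\not\sim u}c_v\mu(v)(\pi_v-\pi_u)\Big\|^2$$
on nonnegative vectors. If it vanished at a nonzero vector, $\pi_u$ would almost surely be a convex combination of the other rows, contrary to Assumption 3.3. By compactness and homogeneity it is at least $c\max_vc_v^2$. Pinsker's inequality and $Z_u\le1$ now give $F\ge c\omega^2$.

Next, differentiation gives
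$$
\partial_{uv}\mathrm{KL}(\pi_u\|\bar y_u)=-\frac{\mu(v)}{Z_u}\sum_x\frac{\pi_v(x)\,(\pi_u(x)-\bar y_u(x))}{\bar y_u(x)}.\tag{A.3}
$$
This is $O(\omega)$. For $v\sim u$ it equals $-\mu(v)\chi^2(\pi_u\|\bar y_u)/Z_u\le0$. Multiplying the right side of (A.3) by $W_{uv}$ and summing over all $v$, including $v=u$, gives zero. Therefore
$$
\sum_{v\not\sim u}W_{uv}\partial_{uv}\mathrm{KL}(\pi_u\|\bar y_u)=\frac{\sum_{v\sim u}W_{uv}\mu(v)}{Z_u}\,\chi^2(\pi_u\|\bar y_u)\ge\gamma^M\,\mathrm{KL}(\pi_u\|\bar y_u).
$$
Average over $u$ and $\pi$. ∎

**Lemma A.3 (Variance).** Let $W_{uv}=e^{-\Delta_{uv}}$, where $\Delta\ge0$ has zero diagonal. Put $Q=-\sum_{u\sim v}\Delta_{uv}W_{uv}\partial_{uv}V$. Then
$$
Q\ge c\max_{u\sim v}\Delta_{uv}^2e^{-2\Delta_{uv}},\qquad 0\le V-\frac{K(d-1)}2\le C\max_{u\sim v}\Delta_{uv}^2.
$$

*Proof.* The quantity $Q$ is the derivative of $t\mapsto V(e^{-t\Delta})$ at $t=1$, with the exponential taken entrywise. Fix $\pi$ and $u$, and let $\psi(t)=\log\sum_{v\sim u}\mu(v)e^{-t\Delta_{uv}}$. The ratio in the definition of $V$ is $e^{\psi(2t)-2\psi(t)}$, which is at least $1$ by Cauchy–Schwarz. Its logarithmic derivative at $t=1$ is $2\int_1^2\psi''(t)\,dt$.

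Now $\psi''(t)$ is the variance of $\Delta_{uv}$ under the law $p_t(v)\propto\mu(v)e^{-t\Delta_{uv}}$ on $\{v:v\sim u\}$. For $t\in[1,2]$ and any $v\sim u$,
$$\psi''(t)\ge p_t(u)p_t(v)\Delta_{uv}^2\ge\gamma^{2M}e^{-2\Delta_{uv}}\Delta_{uv}^2.$$
This proves the first claim.

Let $\mu_k=\mu(f^{-1}(k))$. Take the mean and variance of $W_{uv}$ when $v$ has law $\mu$ conditioned on $v\sim u$. The ratio in $V$ equals $\mu_{f(u)}^{-1}(1+\text{variance}/\text{mean}^2)$. The mean is at least $\gamma^M$, and the variance is at most $\max_{v\sim u}\Delta_{uv}^2$. The second claim follows from $\sum_u\mu(u)/\mu_{f(u)}=K$. ∎

**Lemma A.4 (Rigidity of the Simplex).** For unit vectors $z(u)$, let $\theta=\beta-\min_{u\not\sim v}(1-G_{uv})$. Then $\theta\ge0$ and $\max_{u,v}|G_{uv}-G^\star_{uv}|\le2K^2\theta$.

*Proof.* Choose any windows $v_1,\dots,v_K$, one from each state. Then
$$
0\le\Big\|\sum_kz(v_k)\Big\|^2=\sum_{k\ne k'}\Big(G_{v_kv_{k'}}+\frac1{K-1}\Big).
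$$
Each summand is at most $\theta$. Hence $\theta\ge0$, each summand is at least $-K^2\theta$, and $\|\sum_kz(v_k)\|\le K\sqrt\theta$. This handles pairs in different states.

For $u\sim v$, compare two choices that differ only in using $u$ or $v$. We obtain $\|z(u)-z(v)\|\le2K\sqrt\theta$, so $1-G_{uv}\le2K^2\theta$. ∎

### A.2 Proof of Theorem 3.4

Work on the event of Lemma A.1, and fix a second-order stationary point. Put
$$
g_{uv}=W_{uv}\partial_{uv}\hat{\mathcal L},\qquad\Gamma=\sum_{u\not\sim v}g_{uv},\qquad\Delta_0=\min_{u\not\sim v}\Delta_{uv}=\log(1/\omega).
$$
Lemma A.4 gives $\Delta_0\le a\beta\le2a$.

**Optimality Conditions.** Since $\partial_\tau W_{uv}=-\Delta_{uv}W_{uv}$, stationarity in $\tau$ says $\sum g_{uv}\Delta_{uv}=\lambda\tau$.

We have $\dim E\ge2N-1\ge N+K-1$. So $E$ contains a regular simplex of unit vectors $z^\star_1,\dots,z^\star_K$ orthogonal to every $z(u)$. Consider the curve
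$$\phi_t(u)=\|\phi(u)\|\big(z(u)\cos t+z^\star_{f(u)}\sin t\big).$$
It leaves both penalties unchanged and has Gram matrix $G+(G^\star-G)\sin^2t$. The second derivative of $J$ along it at $t=0$ is $2a\sum g_{uv}(G^\star_{uv}-G_{uv})$, and this must be nonnegative. Since $a(G^\star_{uv}-G_{uv})=\Delta_{uv}-a\beta\,\mathbb 1(u\not\sim v)$, we obtain
$$\lambda\tau=\sum_{u\ne v}g_{uv}\Delta_{uv}\ge a\beta\,\Gamma.\tag{A.4}$$

**Bounds on the Gradient.** By (A.2) and Lemma A.2, $|g_{uv}|\le CW_{uv}(\omega+1/L)$ for $u\not\sim v$, and
$$c\omega^2-C\omega/L\le\Gamma\le C(\omega^2+\omega/L).\tag{A.5}$$
For $u\not\sim v$, the inequality $te^{-t}\le1$ gives $W_{uv}(\Delta_{uv}-\Delta_0)\le\omega$. Hence
$$\sum_{u\not\sim v}g_{uv}\Delta_{uv}\le\Delta_0\Gamma+C(\omega^2+\omega/L).$$
For $u\sim v$, use (A.2), $\partial_{uv}F\le0$ and $W_{uv}\Delta_{uv}\le1$ to get
$$\sum_{u\sim v}g_{uv}\Delta_{uv}\le-Q/L+C(\omega/L+\delta_L).$$
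Adding these bounds and using $\omega/L\le\omega^2+\delta_L$ gives
$$\lambda\tau\le\Delta_0\Gamma-Q/L+C(\omega^2+\delta_L).\tag{A.6}$$

**The Size of $\omega$.** Suppose $\omega\le L^{-2/3}$. Then $a\ge\Delta_0/2\ge\frac13\log L$, so $\tau\ge1$ for large $L$. The functions $\omega\log(1/\omega)$ and $\omega^2\log(1/\omega)$ increase near zero. Thus (A.5), (A.6) and $Q\ge0$ give $\lambda\le CL^{-4/3}\log L$. For large $L$ this contradicts $\lambda=L^{-5/4}$.

Therefore $\omega>L^{-2/3}$. It follows that $\delta_L\le\omega^2$ and, by (A.5), that $\Gamma\ge c\omega^2$. Since $\tau\le a$ and $\beta\ge1$, (A.4) gives $\Gamma\le\lambda$. Consequently
$$L^{-2/3}<\omega\le CL^{-5/8},\qquad a\ge\Delta_0/2\ge c\log L.\tag{A.7}$$

**Collapse.** Combining (A.4) and (A.6) yields
$$(a\beta-\Delta_0)\,\Gamma+Q/L\le C\omega^2.\tag{A.8}$$
Both terms on the left are nonnegative. The first gives $a\beta-\Delta_0\le C$. With (A.7), this implies $a\le C\log L$. It also shows that $\theta\le C/a$ in Lemma A.4. This proves (P1), and gives $\Delta_{uv}\le C$ for $u\sim v$.

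The second term gives $Q\le CL\omega^2\le CL^{-1/4}$. Since $\Delta_{uv}\le C$ within states, Lemma A.3 yields $\max_{u\sim v}\Delta_{uv}\le CL^{-1/8}$. Together with (A.7), this proves (P2).

Finally, Lemmas A.2 and A.3 give $F=O(L^{-5/4})$ and $V=K(d-1)/2+O(L^{-1/4})$. Substituting in (A.1) proves (P3). ∎

## B Analysis of the Training Dynamics

The function $J$ is analytic and nonnegative on $\mathcal O$. Its sublevel sets are compact, because every window occurs in the last term of (3.1). It does not depend on $H$ or $m$.

Define the tangent kernel $\mathbf K=D\Psi\,\eta\,D\Psi^\top$ and the norm $\|x\|_\eta^2=x^\top\eta^{-1}x$. Along the flow,
$$-\dot J=\|\dot\Theta\|_\eta^2=\nabla J^\top\mathbf K\,\nabla J.$$
Keeping only the contributions of $B$ and $\tau$ shows that, for $(R,\varrho)\in E^N\times\mathbb R$,
$$
(R,\varrho)^\top\mathbf K\,(R,\varrho)\ge\frac1m\sum_{i=1}^m\Big\|\sum_ut_i(u)R_u\Big\|^2+\varrho^2.\tag{B.1}
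$$

### B.1 A Convergence Criterion

We use two classical results.

- **Łojasiewicz (1963).** Near any point $p$, an analytic function satisfies $\|\nabla J\|\ge c_p|J-J(p)|^{\theta_p}$ for some $c_p>0$ and $\theta_p\in(0,1)$.
- **Center-stable manifold theorem (Shub, 1987, Theorem III.7).** Suppose the derivative of a smooth local diffeomorphism at a fixed point has an eigenvalue of modulus greater than one. Then the fixed point has a neighborhood such that the points whose forward orbits stay in it lie in a submanifold of positive codimension.

**Lemma B.1 (Length).** For every $J_0$ there is $\Lambda<\infty$, depending only on $J$ and $J_0$, with the following property. If the flow starts with $J\le J_0$ and $\mathbf K\succeq\kappa I$ on $[0,T)$ for some $\kappa>0$, then
$$\int_0^T\|\nabla J\|\,dt\le\frac\Lambda\kappa,\qquad\int_0^T\|\dot\Theta\|_\eta\,dt\le\frac\Lambda{\sqrt\kappa}.$$

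*Proof.* Cover $\{J\le J_0\}$ by finitely many Łojasiewicz neighborhoods. Let $\chi(x)=\sum_pc_p^{-1}|x-J(p)|^{-\theta_p}$, summing over their centers. Then $1/\|\nabla J\|\le\chi(J)$ on the sublevel set, and $\Lambda:=\int_0^{J_0}\chi$ is finite.

The claim is trivial at an equilibrium. Otherwise $J$ decreases strictly, and a change of variables gives $\int_0^T(-\dot J)/\|\nabla J\|\,dt\le\Lambda$. Now use
$$-\dot J=\|\dot\Theta\|_\eta^2\ge\sqrt\kappa\,\|\dot\Theta\|_\eta\|\nabla J\|\ge\kappa\|\nabla J\|^2.\qquad∎$$

**Lemma B.2 (Convergence).** Fix $\eta$. For almost every $\Theta(0)$ the following holds. If $\mathbf K\succeq\kappa I$ on the maximal interval of existence for some $\kappa>0$, then the flow exists for all time and converges to a point $\Theta_\infty$ for which $\Psi(\Theta_\infty)$ is second-order stationary.

*Proof.* By Lemma B.1 the trajectory has finite length, so it has a limit $\Theta_\infty$. Its image lies in a compact sublevel set of $\mathcal O$, so the vector field is smooth near $\Theta_\infty$. The interval of existence is therefore infinite, and $\Theta_\infty$ is an equilibrium.

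At $\Theta_\infty$ the map $D\Psi$ is surjective. Hence $\nabla J=0$ and $\nabla^2_\Theta J=D\Psi^\top\nabla^2J\,D\Psi$. If $\nabla^2J$ has a negative eigenvalue, so does $\nabla^2_\Theta J$. The derivative $\exp(-\eta\nabla^2_\Theta J)$ of the time-one map then has an eigenvalue greater than one.

Cover all equilibria with such an eigenvalue by countably many neighborhoods from the center-stable manifold theorem. A trajectory converging to one of them lies, at some integer time, in one of countably many null sets. The integer-time flow maps are diffeomorphisms between open sets, so the corresponding initial points form a null set. ∎

By Theorem 3.4, it remains in both convergence theorems to keep $\mathbf K$ bounded below.

### B.2 Proof of Theorem 3.5

In this subsection, constants may depend on everything except $H$ and $m$. Let $\ell=\log^2H$.

**Initialization.** For large $H$, the following events hold together with probability at least $1-\alpha$.

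*(E1) $J\le J_0$, for a constant $J_0$.* With probability at least $1-\alpha/4$, we have $|\tau|\le C$ and $c\le\|\Pi b\|\le C$. The $B_i$ are centered, mutually independent, and independent of the numbers $t_i(u)\in[-1,1]$. Thus $\mathbb E\|\phi(u)-\Pi b\|^2\le C/m$. Also, $\hat{\mathcal L}\le\log(d+1/\varepsilon)$ always.

*(E2) $m^{-1}\sum_i\|B_i\|^2\le C$ and $m^{-1}\sum_i\|A_i\|^2\le CH$.* This has probability at least $1-\alpha/4$ by Markov's inequality.

*(E3) For each lag $j$, some head $h_j$ has $w^{(h_j)}_j\in[\ell,\ell+1]$ and all other entries in $[-1,0]$.* Each head qualifies independently with probability at least $c\ell^{-q_0}$, so the probability of (E3) tends to one.

Given these heads, define a vector $A^u$ for each window $u$. Its first coordinate is $-(4M-2)H$. Its block for head $h_j$ is $4H^{3/2}u[j]$, and all other coordinates vanish. Call neuron $i$ an *anchor for $u$* if $\|A_i(0)-A^u\|\le C_1\sqrt H$ and $\|B_i(0)\|\le1$.

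*(E4) Every window has at least $mH^{-q}$ anchors.* Condition on the heads. Each of the $M+1$ nonzero coordinates of $A^u$ is matched to within $1$ with probability at least $cH^{-3q_0/2}$. For a large constant $C_1$, the remaining coordinates have norm at most $C_1\sqrt H/2$ with probability at least $1/2$. Finally, $\|B_i(0)\|\le1$ has constant probability. A neuron is therefore an anchor for $u$ with probability at least $cH^{-3q_0(M+1)/2}\ge2H^{-q}$. The number of anchors is binomial with mean at least $2mH^{-q}\ge2H$. By Chebyshev's inequality, the probability of (E4) tends to one.

Let $T$ be the first time that some $w^{(h_j)}$, or the vector $A_i$ of some anchor, has moved a distance $1$. If this never happens, let $T$ be the end of the maximal interval of existence.

**Lower Bound for the Kernel.** On $[0,T)$, head $h_j$ puts weight $1-O(e^{-\ell})$ on lag $j$. Hence
$$\langle A^u,r(v)\rangle=2H-4H\cdot\#\{j:u[j]\ne v[j]\}+O(He^{-\ell}).$$
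We always have $\|r(v)\|\le\sqrt3$. The preactivation of an anchor for $u$ therefore differs from this value by $O(\sqrt H)$, whatever the other heads and $\vartheta$ do. For large $H$, it is at least $H$ when $v=u$ and at most $-H$ otherwise. Thus
$$t_i(v)=2\cdot\mathbb 1(v=u)-1+O(e^{-2H}),\qquad\rho'(\langle A_i,r(v)\rangle)\le4e^{-2H}.\tag{B.2}$$

In particular, different windows have different anchors. Form $\lceil mH^{-q}\rceil$ disjoint groups, each containing one anchor per window. The activation matrix of a group is $2I-\mathbf 1\mathbf 1^\top+O(e^{-2H})$. Since $N\ge4$, its singular values are at least $1$ for large $H$. By (B.1),
$$\mathbf K\succeq H^{-q}I\quad\text{on }[0,T).\tag{B.3}$$

**The Anchors Stay Saturated.** Write $R_u=\nabla_{\phi(u)}J$ and $\rho'_{iu}=\rho'(\langle A_i,r(u)\rangle)$. Let $A_i^{(h)}$ be the block of $A_i$ for head $h$. The flow is
$$
\dot B_i=-\sum_ut_i(u)R_u,\qquad\dot A_i=-\sum_u\rho'_{iu}\langle B_i,R_u\rangle\,r(u),
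$$
$$
\dot w^{(h)}=-\sqrt H\sum_u\Big(\frac{\partial o^{(h)}(u)}{\partial w^{(h)}}\Big)^{\!\top}\frac1m\sum_i\rho'_{iu}\langle B_i,R_u\rangle A_i^{(h)}.
$$
Lemma B.1 and (B.3) give $\int_0^T\sum_u\|R_u\|\,dt\le CH^q$. So each $B_i$ moves by at most $CH^q$. By (B.2), the vector $A_i$ of an anchor moves by at most $CH^{2q}e^{-2H}$.

By (E2) and the length bound in Lemma B.1, the root mean squares of $\|A_i\|$ and $\|B_i\|$ stay below $CH^q$. The softmax Jacobian of head $h_j$ has norm at most $2(1-\sigma_j(w^{(h_j)}))\le Ce^{-\ell}$. By Cauchy–Schwarz in $i$, the vector $w^{(h_j)}$ moves by at most $CH^{3q+1/2}e^{-\log^2H}$.

Both displacements are below $1/2$ for large $H$. Hence $T$ is the end of the maximal interval, and (B.3) holds throughout it. The initialization has a density, so Lemma B.2 and Theorem 3.4 finish the proof. ∎

### B.3 Proof of Theorem 3.6

We first show that the $N\times m$ matrix $\mathbf T=(t_i(u))$ has rank $N$ for almost every parameter. Since $\det(\mathbf T\mathbf T^\top)$ is analytic, one example suffices.

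Take $w^{(1)}_j=j\log2$. Distinct subsets of lags then have distinct total attention weights, so the vectors $r(u)$ are distinct. Choose $A'$ such that the numbers $\alpha_u=\langle A',r(u)\rangle$ are distinct.

Suppose $\sum_uc_u\rho(x+t\alpha_u)=0$ for all $x,t$. Differentiate $k$ times in $t$ at $0$, at a point $x$ with $\rho^{(k)}(x)\ne0$. This gives $\sum_uc_u\alpha_u^k=0$ for every $k\ge0$, so all $c_u$ vanish by the Vandermonde determinant. The functions $(x,t)\mapsto\rho(x+t\alpha_u)$ are therefore linearly independent, and their values at some $N$ points form an invertible matrix. Each point is realized by a neuron, because the first coordinate of $r(u)$ is $1$.

Because of the bias $b$, we also have $\phi(u)\ne0$ for all $u$ at almost every parameter. Choose a compact set of initial points, of probability at least $1-\alpha$, on which both properties hold. There are $J_0,r_0,\kappa>0$, uniform over this set and independent of $\eta_0$, with two properties. The initial objective is at most $J_0$. By (B.1), $\mathbf K\succeq\kappa I$ as long as $(\vartheta,w,A)$ stays within distance $r_0$ of its initial value.

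During that time, Lemma B.1 bounds the Euclidean displacement of $(\vartheta,w,A)$ by $\Lambda\sqrt{\eta_0\max(m,H)/\kappa}$. This is less than $r_0$ for small $\eta_0$. The kernel bound thus holds throughout the flow, and Lemma B.2 and Theorem 3.4 apply. ∎

## C Proof of Proposition 3.7

**Literal Heads.** The literal head on $\mathcal S$ corresponds to $W_{uv}=\mathbb 1(u\text{ and }v\text{ agree on }\mathcal S)$. If $\mathcal S$ misses a parent, then $\omega=1$, and (A.1) with Lemma A.2 gives $\mathcal R\ge c$.

Otherwise $\omega=0$ and $F=0$. The ratio in $V$ is the reciprocal of the $\mu$-mass of the windows agreeing with $u$ on $\mathcal S$. There are $d^{|\mathcal S|}$ such cells, so $V=d^{|\mathcal S|}(d-1)/2$. Apply (A.1).

**Lower Bound.** We use the integration by parts behind the van Trees inequality (Gill and Levit, 1995), with the notation of §D.1. Let $k=f(u_{L+1})$, $\mu_k=\mu(f^{-1}(k))$ and $\zeta_k=\sum_{f(v)=k}\zeta_v$. The risk is minimized by the posterior mean $\bar\pi=\mathbb E[\pi_k\mid X]$. Put $h=\bar\pi-\pi_k$.

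On good prompts the AIH satisfies $y^\star-\pi_k=O(\|\xi\|)$. Conditional Jensen and Lemma D.1(a) give
$$\mathbb E\|h\|^3\le8\,\mathbb E\|y^\star-\pi_k\|^3=O(L^{-3/2}).$$
Both $\bar\pi$ and $\pi_k$ are at least $\gamma$ entrywise. The Bayes risk is therefore $\frac12\mathbb E\|h\|_k^2+O(L^{-3/2})$.

Fix a prompt $X$, which fixes $k$ and $\bar\pi$. Let $P_\pi(X)$ be its likelihood, and let $\partial_h$ differentiate in row $k$ along $h$. The vector field $\pi_k\mapsto h$ has divergence $-(d-1)$, and $p$ has compact support. Hence
$$
\int\partial_h\Big(\frac{p(\pi)P_\pi(X)}{\mu_k}\Big)d\pi=(d-1)\int\frac{p(\pi)P_\pi(X)}{\mu_k}\,d\pi.
$$
The entries of $h$ sum to zero, so $\partial_h\log P_\pi(X)=L\langle\zeta_k,h\rangle_k$. Summing over $X$ gives
$$
(d-1)\,\mathbb E\frac1{\mu_k}=\mathbb E\Big[\partial_h\frac1{\mu_k}+\frac{\partial_h\log p}{\mu_k}\Big]+L\,\mathbb E\frac{\langle\zeta_k,h\rangle_k}{\mu_k}.
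$$

By Lemma D.1(b), the left side is $K(d-1)+O(e^{-cL})$. The stationary law is smooth in $\pi$ on the support of $p$, and $p$ has finite Fisher information. So the first expectation on the right is $O(L^{-1/2})$ by Cauchy–Schwarz. Lemma D.1(c) gives
$$\mathbb E\big[\|\zeta_k\|_k^2/\mu_k^2\big]=K(d-1)/L+O(\delta_L).$$
Applying Cauchy–Schwarz to the last term yields $\mathbb E\|h\|_k^2\ge K(d-1)/L-C\delta_L$. ∎

## D Auxiliary Lemmas and Their Proofs

### D.1 Concentration of the Markov Chain

Fix $\pi$. The pairs $(u_l,x_l)$ form a Markov chain that moves between any two of its values in $M+1$ steps with probability at least $\gamma^{M+1}$. Its stationary law is $\nu^\pi(v,x)=\mu(v)\pi_v(x)\ge\gamma^{M+1}$. By Doeblin's coupling, the law of $(u_{l+s},x_{l+s})$ given the tokens up to time $l$ is within $Ce^{-cs}$ of $\nu^\pi$, uniformly in $\pi$.

Let $\hat\nu$ be the empirical law of $(u_l,x_l)_{l\in[L]}$, and let $\xi=\hat\nu-\nu^\pi$. Write $\hat\nu(v)$ for the window marginal, and define
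$$
\zeta_v=\hat\nu(v,\cdot)-\hat\nu(v)\pi_v=\frac1L\sum_{l=1}^L\mathbb 1(u_l=v)(x_l-\pi_v).
$$
This vector is a linear function of $\xi$. Put $I_u=\mathbb 1(u_{L+1}=u)$ and $\langle p,p'\rangle_u=\sum_xp(x)p'(x)/\pi_u(x)$, with norm $\|\cdot\|_u$. We also index this inner product by the state $f(u)$. A prompt is *good* if $\hat\nu\ge\gamma^{M+1}/2$ entrywise.

**Lemma D.1.** Conditionally on $\pi$, and uniformly in $\pi$:

(a) $\mathbb P(\|\xi\|\ge t)\le Ce^{-cLt^2}$. In particular, $\mathbb E\|\xi\|^j=O(L^{-j/2})$ for $j=2,3$, and a prompt is good with probability at least $1-Ce^{-cL}$.

(b) $\mathbb EI_u=\mu(u)+O(e^{-cL})$ and $\mathbb E[I_u\xi]=O(1/L)$.

(c) For $v,v'\sim u$,
$$\mathbb E\big[I_u\langle\zeta_v,\zeta_{v'}\rangle_u\big]=\mathbb 1(v=v')\,\mu(u)\mu(v)\frac{d-1}L+O(\delta_L).$$

*Proof.* (a) By mixing, each coordinate of $L\xi$ has mean $O(1)$, and its Doob martingale has increments bounded by $\sum_sCe^{-cs}=O(1)$. Apply the Azuma–Hoeffding inequality.

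(b) The first claim is mixing. For the second, condition the $l$-th summand of $LI_u\xi$ on the tokens up to time $l$. Its expectation is $O(e^{-cl}+e^{-c(L-l)})$, and these bounds sum to $O(1)$.

(c) Let $\zeta'_v$ omit the last $s=\lceil C\log L\rceil$ summands of $\zeta_v$. The summands are bounded martingale differences, so $\mathbb E\|\zeta'_v\|^2=O(1/L)$. Also $\|\zeta_v-\zeta'_v\|=O(s/L)$. Replacing $\zeta$ by $\zeta'$ therefore costs $O(\delta_L)$.

Conditioning on the tokens up to time $L-s$ replaces $I_u$ by $\mu(u)+O(L^{-2})$. For $v\sim u$, we have $\mathbb E[\|x_l-\pi_v\|_u^2\mid u_l=v]=d-1$. Orthogonality of martingale differences gives
$$
\mathbb E\langle\zeta'_v,\zeta'_{v'}\rangle_u=\mathbb 1(v=v')\frac{d-1}{L^2}\sum_{l\le L-s}\mathbb P(u_l=v).
$$
The last sum is $L\mu(v)+O(s)$. ∎

### D.2 Proof of Lemma A.1

**Expansion in the Empirical Law.** Let $\mathcal V$ be the convex set of laws on $\mathcal U\times\mathcal X$ with all entries at least $\gamma^{M+1}/2$. For $(W,\nu)\in\mathcal W\times\mathcal V$, set
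$$
y_u(W,\nu)=\frac{\sum_vW_{uv}\nu(v,\cdot)}{\sum_vW_{uv}\nu(v)},\qquad\ell_u(W,\nu)=\mathrm{KL}\big(\pi_u\|y_u(W,\nu)\big).
$$
On a good prompt the model outputs $y_{u_{L+1}}(W,\hat\nu)$. Since $W_{uu}=1$, the denominator and the entries of $y_u$ are bounded below. Each derivative of $\ell_u$ and of $\log y_u$ is therefore bounded on $\mathcal W\times\mathcal V$, uniformly in $\pi$.

Let $\bar{\mathcal R}(W)=\mathbb E[\mathbb 1(\text{good})\,\ell_{u_{L+1}}(W,\hat\nu)]$. Expand $\ell_u$ and $\nabla_W\ell_u$ to second order in $\nu$ at $\nu^\pi$. By Lemma D.1(a), the remainders have expectation $O(L^{-3/2})$, and dropping the indicator from the polynomial terms costs $O(e^{-cL})$. By Lemma D.1(b), the constant term contributes $F+O(e^{-cL})$. Hence, in $C^1(\mathcal W)$,
$$
\bar{\mathcal R}=F+\frac{U_L}L+O(L^{-3/2}),\qquad
U_L=L\,\mathbb E\sum_uI_u\Big(D_\nu\ell_u[\xi]+\tfrac12D^2_\nu\ell_u[\xi,\xi]\Big).\tag{D.1}
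$$
Parts (a) and (b) of Lemma D.1 show that $U_L$ is bounded in $C^2(\mathcal W)$, uniformly in $L$.

**Identification of the Variance.** On the face $\{\omega=0\}$ of $\mathcal W$,
$$y_u(W,\hat\nu)-\pi_u=\frac{\sum_{v\sim u}W_{uv}\zeta_v}{\sum_{v\sim u}W_{uv}\hat\nu(v)}.$$
The second-order Taylor polynomial of $\ell_u$ in $\xi$ is thus
$$\frac{\big\|\sum_{v\sim u}W_{uv}\zeta_v\big\|_u^2}{2\big(\sum_{v\sim u}W_{uv}\mu(v)\big)^2}.$$
By Lemma D.1(c), $U_L=V+O(L\delta_L)$ in the $C^1$ norm of this face.

A general $W$ is within $O(\omega)$ of its projection onto the face, and $V$ is unchanged by that projection. The $C^2$ bound therefore gives
$$
U_L=V+O(\omega+L\delta_L),\qquad\partial_{uv}U_L=\partial_{uv}V+O(\omega+L\delta_L)\quad(u\sim v).\tag{D.2}
$$
Smoothing changes the loss on good prompts by $O(\varepsilon)$. The other prompts contribute $O(e^{-cL}\log L)$ to $\mathcal R$. So $\mathcal R=\bar{\mathcal R}+O(L^{-2})$, and (A.1) follows.

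**The Empirical Gradient.** The probability that some training prompt is not good, or that some window is never a query, is at most $Cne^{-cL}+N(1-\gamma^M)^n$. For large $L$ this is at most $1/(2L)$.

Outside that event, $\nabla_W\hat{\mathcal L}$ is within $O(\varepsilon)$ of the sample average of
$$-\mathbb 1(\text{good})\,\nabla_W\log y_{u_{L+1}}(W,\hat\nu)(x_{L+1}).$$
These i.i.d. vectors are bounded and uniformly Lipschitz in $W$, and their mean is $\nabla\bar{\mathcal R}$. Apply Hoeffding's inequality on an $L^{-2}$-net of $\mathcal W$, which has $L^{O(1)}$ points. With probability at least $1-1/(2L)$, the average is uniformly within $C\sqrt{(\log L)/n}+CL^{-2}\le C\delta_L$ of its mean.

Combining this with (D.1), the boundedness of $\nabla U_L$, and (D.2) proves (A.2). ∎
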